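# The Ising Model on the Ring: A Generic Island GA with Subquadratic Run Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fischer and Wegener proved that two specialized genetic algorithms optimize the Ising model on the ring with $O(n^2)$ fitness evaluations, and they asked for an analysis of generic GAs with niching. We analyze an island model that uses neither complementary strings nor distances. Its islands have constant size, accept a change unless it lowers their best or their average fitness, and exchange best individuals sampled at random times. For every $\varepsilon>0$ and suitable parameters, the following bounds hold with probability $1-o(1)$. With standard bit mutation and standard two-point crossover, $O(n^{3/2+\varepsilon})$ evaluations suffice. With harmonically distributed crossover lengths and no mutation, $O(n^{1+\varepsilon})$ suffice. With standard two-point crossover and no mutation, $O(Wn^{2+\varepsilon})$ suffice on every ring with positive integer weights up to $W=n^{O(1)}$, a class on which the (1+1) EA can need superpolynomial time. The constants depend on $\varepsilon$ and are very large.

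**Keywords:** Ising model, island model, two-point crossover, niching, run time analysis

## 1 Introduction

Crossover is meant to assemble good parts that have been found in different individuals. The Ising model on the ring, proposed as a test case by Naudts and Naudts [10], shows why this can be difficult. A string $x\in\{0,1\}^n$ colors the vertices of a cycle, and its fitness counts the monochromatic edges. Long runs of zeros and long runs of ones are equally good, but they do not fit together. Experiments by van Hoyweghen, Naudts, and Goldberg [14] indicate that genetic algorithms (GAs) need niching to cope with this symmetry.

Fischer and Wegener [6] gave the first run time analysis. The (1+1) EA needs $O(n^3)$ expected steps, and this is tight when it starts with two blocks of linear length. A variant of Culberson's gene invariant GA (GIGA) [2], whose population is a string and its complement, needs $\Theta(n^2)$ evaluations. The bound $O(n^2)$ also holds if fitness sharing drives two individuals towards being complementary. These are the bounds reported in Sudholt's survey [13], and we know of no better ones for GAs with standard operators.

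Both GAs exploit the fact that complementation preserves the fitness. Fischer and Wegener did not expect unspecialized GAs to be as fast. They left open the analysis of generic GAs with niching, and of island models in particular.

We show that a generic island GA is faster than the quadratic bounds by a polynomial factor. By *generic* we mean that it starts with independent random strings, uses general-purpose operators, and bases its decisions on fitness values only. Its selection rule is of the gene invariant type, so it is not the tournament GA of the experiments discussed in [6].

The following heuristic explains the speed-up. Complementary parents must be cut exactly at the ends of a block, which takes time about $n^2$. Independently evolved parents with blocks of length about $\ell$ agree on stretches of length about $\ell$, and a cut anywhere in such a stretch has the same effect. A given block can therefore be removed by crossover in time about $(n/\ell)^2$, or by mutation in time about $n\ell^2$. One of these terms is always at most $n^{3/2}$. A proof has to show that all blocks can be treated in parallel, although a crossover typically moves a linear number of bits, and that mutation does not destroy the necessary diversity.

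Island models with crossover have been analyzed on constructed functions and vertex cover instances by Watson and Jansen [16] and by Neumann, Oliveto, Rudolph, and Sudholt [11]. As in their work, independent islands are our source of diversity. Sudholt [12] proved that crossover with fitness sharing is essential for the Ising model on binary trees. Exchanges that conserve the total fitness of two strings appear in Houdayer's cluster algorithm [7] and in the Mixing GA [15].

Section 2 defines the algorithm. Section 3 proves a general bound on the time that a population spends on plateaus, and Section 4 applies it to both operators. Section 5 deals with diversity. The bound $O(n^{3/2+\varepsilon})$ is proved in Section 6. Sections 7 and 8 consider the GA without mutation, first with harmonic crossover and then on weighted rings.

## 2 The Island GA

Positions are taken modulo $n$, and $e_p=\{p,p+1\}$. Each edge has a weight in $\{1,\dots,W\}$, and $f(x)$ is the total weight of the monochromatic edges. The ring is *unweighted* if $W=1$.

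For $p\ne q$, the *arc* $(p,q]$ consists of the positions $p+1,\dots,q$. Crossover exchanges the bits of two parents on a random arc.

- In *standard two-point crossover*, all $n(n-1)$ arcs are equally likely. Complementary arcs give the same pair of children, so this is the usual operator.
- In *harmonic crossover*, $p$ is uniform, and the length $k\in\{1,\dots,n-1\}$ has probability proportional to $1/k$. This distribution is known from blind search on the integers [4].

Let $\pi(D)$ be the smallest probability of an arc of length at most $2D$. Then $\pi(D)\ge 1/n^2$ for the standard operator, and $\pi(D)\ge 1/(2Dn(1+\ln n))$ for the harmonic one.

**Algorithm 1** *(Island GA with $\mu$ islands of size $m$, epoch length $\tau$, and crossover probability $p_c$)*

1. *Initialization.* Every island receives $m$ independent uniformly random strings.
2. *Epoch.* Every island independently performs $\tau$ generations of the following kind.
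   - (a) With probability $p_c$, two different members are chosen uniformly and replaced by their two children under crossover. Otherwise, one member is chosen uniformly, and each of its bits is flipped independently with probability $1/n$.
   - (b) The change is undone if it has lowered the best or the average fitness of the island.
3. *Emigration.* Every island independently draws $t\in\{1,\dots,\tau\}$ uniformly. Its emigrant is a copy of a best member after generation $t$ of this epoch. Ties are broken uniformly.
4. *Immigration.* Every island replaces its population by $m$ emigrants, drawn independently and uniformly from all $\mu$ emigrants. Continue with Step 2.

The time $t$ can be drawn in advance, so no history has to be stored. An epoch costs at most $2\mu\tau$ evaluations on all islands together. For a complementary pair and $p_c=1$, Step 2 is the GIGA of [6].

Throughout, either $p_c=1$, or $p_c=1/2$ and the ring is unweighted. The size $m\ge4$ is a constant, $\delta:=2^{-m}$, and $n$ is sufficiently large. Constants in asymptotic notation depend only on $m$ and $\varepsilon$.

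A *border* of $x$ is an edge whose ends have different colors, and $b(x)$ is the number of borders. They cut a non-optimal string into $b(x)$ *blocks*. By convention, an optimal string has no blocks. Let $s_D(x)$ be the number of blocks of length less than $D$. Then
$$b(x)=s_n(x)\qquad\text{and}\qquad b(x)\le s_D(x)+n/D. \tag{1}$$

The population of an island is an $m$-tuple $P$. Its borders are those of its members, counted with multiplicity. Let $u(p)$ be the number of members with a one at position $p$. We write $P_0,P_1,\dots$ for the populations of one island during one epoch, and $K$ for the number of borders of $P_0$. We use two facts repeatedly.

**(F1)** Crossover preserves $u$, and it preserves the number of borders on every edge other than the two cut edges. On a cut edge, the number of borders of the two parents keeps its parity. Hence it changes by $0$ or $\pm2$, and it cannot increase if one of the parents has a border there.

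**(F2)** An accepted step never increases the number of borders of the population. On the unweighted ring, this follows from Step 2b. On a weighted ring, a crossover that increases this number adds borders on one cut edge and, by (F1), removes none on the other. It is therefore rejected.

With many islands, the immigrants of an island are unlikely to be related. To use this, let $X_0$ be a uniformly random string, and let $X_j$ be the emigrant of an island that starts its epoch with $m$ independent copies of $X_{j-1}$. By induction, the distribution of $X_j$ is invariant under complementation. On the unweighted ring it is also invariant under rotations.

**Lemma 1.** *Let $\varepsilon>0$, $r\in\mathbb N$, and $0<\gamma<1$ be constants with $4r\ln m<\varepsilon\ln(1/\gamma)$. If $\mu\ge n^\varepsilon$ and $\mathrm E\,b(X_{1+rj})\le n\gamma^j$ for all $j\ge0$, then the island GA finds an optimum within $O(\log n)$ epochs with probability $1-o(1)$.*

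*Proof.* Let $d:=1+r\lceil 2\ln n/\ln(1/\gamma)\rceil$, so that $\mathrm E\,b(X_d)\le1/n$. Trace the origins of the immigrants of a fixed island in epoch $d$. For $1\le i<d$, this involves at most $m^i$ uniform choices of islands of epoch $d-i$. The probability that two choices for the same epoch coincide is at most $m^{2d}/\mu=o(1)$. The choices are independent of all other random decisions. Given that none coincide, the emigrant of our island is distributed as $X_d$, which is optimal with probability at least $1-1/n$. □

In our applications, $r$ does not depend on $m$, and $\gamma$ is $2^{-m}$ times a polynomial in $m$. The conditions on $\gamma$ then hold for all sufficiently large $m$.

## 3 The Time Spent on Plateaus

An accepted step is *improving* if it raises the best or the average fitness, and *neutral* otherwise. A *route* is a sequence of neutral steps followed by one improving step.

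A run will rarely follow a given route without being interrupted by other neutral steps. However, neutral steps are reversible, and this allows us to ignore the interruptions. The proof of the next lemma combines canonical paths [3, 8] with a Feynman–Kac estimate of the kind used for interacting particle systems [9]. Spectral arguments for a single plateau have been used by Antipov and Doerr [1]. Here we need one estimate for all plateaus of a run together.

**Lemma 2.** *Consider a family of routes of at most $L$ steps each, where every step has transition probability at least $\rho$. Suppose that every ordered pair of populations occurs at most $\Gamma$ times as a step in the family. Let $N(P)$ be the number of routes starting at $P$. Then, for $1\le T\le\tau$,*
$$\sum_{t=1}^T \mathrm E\,N(P_t)=O\!\left(\frac{L\Gamma}{\rho}\,KW\log(nT)\right).$$

*Proof.* The case $K=0$ is trivial. Let $\mathcal P$ be the set of populations with at most $K$ borders. By (F2), runs and routes starting in $\mathcal P$ stay there. Moreover, $|\mathcal P|\le2^m(mn+1)^K$. The best and the total fitness are integers within $KW$ of their maxima. Hence a run in $\mathcal P$ has at most $J:=2KW$ improving steps.

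Write the transition matrix on $\mathcal P$ as $Q+R$, where $R$ contains the improving steps. Step 2a applies an involution that is chosen independently of the population, so the matrix of proposals is symmetric. It follows that $Q$ is symmetric and that all row and column sums of $R$ are at most 1. In particular, $\|R\|\le1$ in the Euclidean operator norm. For $\psi\colon\mathcal P\to\mathbb R$,
$$\mathcal E(\psi):=\langle\psi,(I-Q)\psi\rangle=\frac12\sum_{P,P'}Q(P,P')(\psi(P)-\psi(P'))^2+\sum_{P,P'}R(P,P')\psi(P)^2 .$$
For a route $P^0,\dots,P^k$, the Cauchy–Schwarz inequality gives
$$\psi(P^0)^2\le L\Big(\sum_{i=1}^{k-1}(\psi(P^{i-1})-\psi(P^i))^2+\psi(P^{k-1})^2\Big).$$
Summing over the routes that start in $\mathcal P$, we obtain
$$\sum_P N(P)\psi(P)^2\le\frac{2L\Gamma}{\rho}\,\mathcal E(\psi).$$

Let $V:=\rho N/(4L\Gamma)$. Choosing indicator functions for $\psi$ shows that $V\le1/2$. For general $\psi$ we get $\langle\psi,Q\psi\rangle\le\sum_P(1-V(P))\psi(P)^2$.

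Let $A$ be the diagonal matrix with entries $(1-V(P))^{-1/2}\le\sqrt2$. The matrix $AQA$ is symmetric and nonnegative, and its largest eigenvalue is at most 1. Thus $\|AQA\|\le1$. Also, $\|ARA\|\le2$. Since $e^V\le(1-V)^{-1}$,
$$\mathrm E\exp\Big(\sum_{t=0}^TV(P_t)\Big)\le\big\langle A\mathbf 1_{P_0},(AQA+ARA)^TA\mathbf 1\big\rangle .$$
When the $T$-th power is expanded, all products with more than $J$ factors $ARA$ vanish. The right-hand side is therefore at most
$$2|\mathcal P|^{1/2}\sum_{j\le J}\binom Tj2^j\le2|\mathcal P|^{1/2}(2T+1)^J .$$
Jensen's inequality yields $\sum_t\mathrm E\,V(P_t)=O(KW\log(nT))$. □

The bound is linear in $K$. Hence the time needed to bring the average number of available routes below a given fraction of $K$ does not depend on $K$. In this sense, the blocks are treated in parallel.

## 4 Short Blocks and Long Blocks

Short blocks are removed by mutation.

**Lemma 3.** *On the unweighted ring with $p_c=1/2$, the emigrant $X$ of an island satisfies*
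$$\mathrm E\,s_D(X)=O\big(KnD^2\log(n\tau)/\tau\big).$$

*Proof.* For every population and every block of length less than $D$ in one of its members, take the route that flips the bits of this block one at a time from left to right. The last step is improving, and the others are neutral. Every step has probability at least $1/(2emn)$. A step together with its index in the route determines the route. Apply Lemma 2 with $L=\Gamma=D$ and $T=\tau$. □

Crossover needs suitable partners. For an integer $\ell\ge0$, we use the following terms.

- A border of $P$ is *$\ell$-isolated* if no other border of $P$ lies on an edge at distance less than $\ell$. For $\ell=0$ this is no restriction. For $\ell\ge1$ it excludes a second border on the same edge.
- A border is *$\ell$-good* if it is $\ell$-isolated and $1\le u\le m-1$ at both ends of its edge. The number of borders of $P$ that are not $\ell$-good is $\beta_\ell(P)$.
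- A block $(p,q]$ of a member is *$\ell$-regular* if the edges $e_p,\dots,e_q$ carry at most $2^m$ borders of $P$, all of them $\ell$-good.

The function $u$ changes only at borders, so both colors are present at every position of a regular block. Every edge belongs to the range $e_p,\dots,e_q$ of at most two blocks of a given member. Hence the number of blocks of a member of $P_t$ that are not $\ell$-regular is at most
$$2\beta_\ell(P_t)+2\delta K. \tag{2}$$

**Lemma 4.** *Consider the unweighted ring. Let $t$ be uniform in $\{1,\dots,T\}$ and independent of the run, where $T\le\tau$. If $X$ is a best member of $P_t$, then*
$$\mathrm E\,s_D(X)\le2\,\mathrm E\,\beta_\ell(P_t)+2\delta K+O\!\left(\frac{K\log(nT)}{T(\ell+1)^2\pi(D)}\right).$$

*Proof.* We define a route for every population, every best member $x$, and every $\ell$-regular block $(p,q]$ of $x$ of length less than $D$. W.l.o.g. the block consists of ones.

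Choose a member $y$ with $y_{p+1}=0$. Let $e_c$ be the first border of $y$ among $e_{p+1},\dots,e_q$, and let $c:=q$ if there is none. Exchange $(p,c]$ between $x$ and $y$. Both cut edges carry a border of a parent, so by (F1) no edge gains borders. The member $x$ loses the border $e_p$. It gains $e_c$ if $c<q$, and it loses $e_q$ if $c=q$. The step is therefore accepted, and it is improving if $c=q$.

If the step is improving, the route ends. Otherwise, the number of borders on each edge is unchanged, $x$ is still a best member, and $(c,q]$ is an $\ell$-regular block of $x$. We continue with this block. Its left end always lies on an edge carrying a border, so the route has at most $2^m$ steps.

Next we show that $\Gamma=O(1)$. In a neutral step we have $y_p=0$, since otherwise two borders on $e_p$ would vanish. After the step, $y$ has a zero at $p$ and ones on $(p,c]$. Hence the step can be undone if $c$ and the index of $y$ are known. Any step of a route reveals the current left end of the block, because exactly the positions in $(p,c]$ change. The route is thus determined by this step, the index of $x$, and the sequence of at most $2^m$ earlier partners.

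Finally, we bound the transition probabilities. For $\ell=0$, they are $\Omega(\pi(D))$. Let $\ell\ge1$. The parents differ on $(p,c]$, and each of $e_p$ and $e_c$ carries exactly one border, which is $\ell$-isolated. Hence the parents agree on $p-\ell+1,\dots,p$ and on $c+1,\dots,c+\ell$. Both $(p,c]$ and its complement have length at least $\ell$. Therefore the arcs $(p-i,c+j]$ with $0\le i,j<\ell/2$ are distinct, have length at most $2D$, and lead to the same population. In both cases we can take $\rho=\Omega((\ell+1)^2\pi(D))$.

The claim follows from Lemma 2 and (2). □

## 5 The Diversity of an Island

It remains to bound $\beta_\ell(P_t)$. We do this first for $t=0$, with a margin for later changes. A border is *$\ell$-safe* if it is $\ell$-isolated and $2\le u\le m-2$ at both ends of its edge. Let $\beta^*_\ell(P)\ge\beta_\ell(P)$ be the number of borders that are not $\ell$-safe.

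**Lemma 5.** *Let $P_0$ consist of $m$ independent copies of $X_j$, and let $\mathrm E\,b(X_j)\le h$. Then $\mathrm E\,\beta_0^*(P_0)\le8m^2\delta h$. On the unweighted ring, for every $\ell\ge0$,*
$$\mathrm E\,\beta^*_\ell(P_0)\le8m^2\delta h+2m\,\mathrm E\,s_\ell(X_j)+2m^2\ell h^2/n .$$

*Proof.* We have $\mathrm EK\le mh$. Condition on the border sets of all members. By independence and invariance under complementation, the $m$ bits at any fixed position are independent and uniform. A given border therefore violates the condition on $u$ with probability at most $4(m+1)\delta\le8m\delta$. This gives the first term.

A border at distance less than $\ell$ from another border of the same member bounds a block of length less than $\ell$. This gives the second term.

By rotation invariance, a given edge is a border of a given member with probability at most $h/n$. By independence, a given border is at distance less than $\ell$ from a border of another member with probability at most $2m\ell h/n$. This gives the third term. □

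**Lemma 6.** *If $p_c=1$, then $\beta_\ell(P_t)\le3\beta_\ell(P_0)$ for all $\ell\ge0$ and $t\le\tau$.*

*Proof.* The function $u$ never changes. If $u\in\{0,m\}$ at an end of $e_p$, then $e_p$ carries exactly $|u(p+1)-u(p)|$ borders. Hence $\beta_0$ is constant.

Let $\ell\ge1$ and $\beta:=\beta_\ell(P_0)$. The good borders of $P_0$ lie on $K-\beta$ edges with mutual distances at least $\ell$. Since $u$ jumps on these edges, $P_t$ has a border on each of them. Mark one border on each. By (F2), at most $\beta$ borders of $P_t$ are unmarked. Each of these destroys the isolation of at most two marked borders, and all other marked borders are good. □

With mutation, $u$ changes, and pairs of borders can vanish in one place and reappear in another. Instead of following single borders, we show that local averages of $u$ change slowly. The martingale argument is in the style of hydrodynamic limits [9].

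**Lemma 7.** *On the unweighted ring with $p_c=1/2$, for all $\ell\ge1$ and $t\le\tau$,*
$$\mathrm E\,\beta_\ell(P_t)\le2\beta^*_{6\ell}(P_0)+O(\eta K),\qquad\text{where }\ \eta:=\frac{t}{n\ell^2}+\frac1\ell .$$

*Proof.* We may assume that $P_0$ has a $6\ell$-safe border, which implies $n\ge12\ell$. For each such border $e_p$, we define two *tents*
$$\varphi(v):=\max\{0,\ell-|v-c|\}/\ell^2,\qquad c\in\{p-\ell,\,p+\ell\}.$$
A tent has sum 1 and values at most $1/\ell$. Its values at adjacent positions differ by at most $1/\ell^2$. All tents have disjoint supports. Let $U_\varphi:=\sum_v\varphi(v)u(v)$. A tent is *disturbed* if $U_\varphi$ differs between $P_0$ and $P_t$ by at least $1/2$. We first prove that the expected number of disturbed tents is $O(\eta K)$.

Crossover does not change $U_\varphi$. Consider a mutation of a member $x$, and let $F$ be the set of flipped positions. If it is accepted, the changes satisfy $\sum_\varphi|\Delta U_\varphi|\le|F|/\ell$. Call a position an *end* if exactly one of its two edges is a border of $x$, and a *singleton* if both are. Let $\sigma$ be the number of singletons in the whole population. Call $F$ *plain* if it is a nonempty set of pairwise non-adjacent ends. Plain sets are accepted.

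For a fixed set $S$ of at most three positions, $\mathrm E[|F|^2;\,S\subseteq F]=O(n^{-|S|})$. The event that $F$ is the whole ring has probability $n^{-n}$ and is absorbed by the bounds below. Every other nonempty accepted set must remove a border, so it contains an end or a singleton. If it contains neither a singleton nor two adjacent positions, it is plain, since each position that is not an end would add two borders. There are $O(K)$ ways to choose an end and an adjacent pair containing it, and $O(Kn)$ ways to choose an end and an adjacent pair not containing it. Consequently,
$$\mathrm E[|F|^2;\,F\text{ accepted}]=O(K/n),\qquad \mathrm E[|F|;\,F\text{ accepted, not plain}]=O(\sigma/n+K/n^2). \tag{3}$$

Let $\theta$ be the probability that $F$ is plain or empty. For an end $v$, removing $v$ from $F$ shows that
$$\Pr(F\text{ plain},\,v\in F)=\frac{\Pr(F\text{ plain or empty},\ F\cap\{v-1,v,v+1\}=\emptyset)}{n-1}=\frac{\theta}{n-1}+O(n^{-2}).$$
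The main term does not depend on $v$. Flipping $v$ changes $U_\varphi$ by $\varphi(v)(1-2x_v)$. For the two positions of a border $e_q$, these changes add up to $\pm(\varphi(q)-\varphi(q+1))$. Summing over the borders of $x$ counts every end once and every singleton twice. Hence
$$\sum_\varphi\Big|\sum_{v\text{ end}}\varphi(v)(1-2x_v)\Big|\le\frac{2K}{\ell^2}+\frac{2\sigma}{\ell}.$$
Together with (3) and $\ell\le n$, we obtain for one generation starting from any population $P$ of the run
$$\sum_\varphi\big|\mathrm E[\Delta U_\varphi\mid P]\big|=O\Big(\frac K{n\ell^2}+\frac\sigma{n\ell}\Big),\qquad\sum_\varphi\mathrm E[(\Delta U_\varphi)^2\mid P]=O\Big(\frac K{n\ell^2}\Big). \tag{4}$$

A generation reduces the number of borders with probability at least $\sigma/(2emn)$, and this happens at most $K$ times. The expected sum of $\sigma$ over all generations is therefore $O(nK)$. Write the total change of $U_\varphi$ as $B_\varphi+M_\varphi$, where $B_\varphi$ is the sum of the conditional expectations and $M_\varphi$ is a martingale. By (4), both $\sum_\varphi\mathrm E|B_\varphi|$ and $\sum_\varphi\mathrm E M_\varphi^2$ are $O(\eta K)$. The inequalities of Markov and Chebyshev give the claimed bound on the number of disturbed tents.

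Now let $K'$ be the number of $6\ell$-safe borders of $P_0$ with two undisturbed tents. Then
$$\mathrm E(K-K')\le\beta^*_{6\ell}(P_0)+O(\eta K).$$
For such a border $e_p$, the two values $U_\varphi$ are initially consecutive integers in $[2,m-2]$. At time $t$ they are still different. Hence $P_t$ has a border at distance less than $2\ell$ from $e_p$.

Let the *zone* of $e_p$ consist of the edges at distance less than $3\ell$ from it. The $K'$ zones are disjoint, and $P_t$ has at most $K$ borders. So at least $2K'-K$ zones contain exactly one border of $P_t$, and this border is $\ell$-isolated. On such a zone, $u$ takes just two values $k$ and $k+1$. The interval $[k,k+1]$ contains a value $U_\varphi\in(3/2,\,m-3/2)$, so $1\le k\le m-2$. The border is therefore $\ell$-good. We conclude that $\beta_\ell(P_t)\le2(K-K')$. □

## 6 The Run Time with Standard Operators

**Theorem 1.** *Let $\varepsilon>0$, and let $m$ be a sufficiently large constant depending on $\varepsilon$. Let $\mu\ge n^\varepsilon$, $\tau\ge n^{3/2}\ln^6n$, and $p_c=1/2$. With probability $1-o(1)$, the island GA with standard two-point crossover finds an optimum on the unweighted ring within $O(\log n)$ epochs.*

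*Proof.* Let $\gamma:=40m^2\delta<1$ and $h_j:=n\gamma^{j-1}$. By Lemma 1 with $r=1$, it suffices to prove $\mathrm E\,b(X_j)\le h_j$ for all $j$. This is obvious for $j\in\{0,1\}$. Assume that it holds for $j-1$ and $j$, and put $h:=h_j$. All estimates below are uniform in $j$. Let
$$D:=\lceil n^{1/4}\ln^2n\rceil,\qquad\ell:=\lceil n^{1/4}\ln n\rceil,\qquad T:=\lceil n^{3/2}\rceil .$$
Lemma 3, applied to epochs $j$ and $j+1$, shows that
$$\mathrm E\,s_D(X_j)=O(h/\ln n)\qquad\text{and}\qquad\mathrm E\,s_D(X_{j+1})=O(h/\ln n). \tag{5}$$

*Case 1:* $h\ge n^{3/4}/\ln^{3/2}n$. Then $n/D=o(h)$. By (1) and (5), $\mathrm E\,b(X_{j+1})=o(h)$, which is at most $\gamma h$.

*Case 2:* $h<n^{3/4}/\ln^{3/2}n$. Consider the island that produces $X_{j+1}$. It has $\mathrm EK\le mh$. Since $6\ell\le D$ and $\ell h/n=o(1)$, Lemma 5 and (5) give
$$\mathrm E\,\beta^*_{6\ell}(P_0)\le(8m^2\delta+o(1))h .$$
We have $T/(n\ell^2)=o(1)$. By Lemma 7, $\mathrm E\,\beta_\ell(P_t)\le(16m^2\delta+o(1))h$ for all $t\le T$.

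We apply Lemma 4 with the length bound $n$. Its error term is $O(Kn^2\log n/(T\ell^2))=O(K/\ln n)$. At a uniform time in $\{1,\dots,T\}$, the expected number of borders of a best member is therefore at most $(34m^2\delta+o(1))h$.

The number of borders of a best member never increases, so the same bound holds at every time $t\ge T$. The time of emigration is independent of the run and is less than $T$ with probability $o(1)$. In that event, the emigrant still has at most $K$ borders. Altogether,
$$\mathrm E\,b(X_{j+1})\le(34m^2\delta+o(1))h\le\gamma h=h_{j+1}.\qquad\square$$

Applying the theorem with $\varepsilon/2$ and the smallest admissible $\mu$ and $\tau$, we obtain the following result.

**Corollary 1.** *For every $\varepsilon>0$, there are parameters such that the island GA with standard bit mutation and standard two-point crossover optimizes the unweighted ring with $O(n^{3/2+\varepsilon})$ fitness evaluations with probability $1-o(1)$. If it is restarted whenever this budget is used up, the bound also holds for the expected number of evaluations.*

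For comparison, the GIGA of [6] needs at least $0.69n^2-o(n^2)$ expected evaluations [6, Theorem 7]. Keeping the parents at maximal distance is thus not the most efficient form of diversity for this problem. The partners in Lemma 4 differ on the segment to be repaired, but agree on long stretches next to it.

## 7 The Run Time with Harmonic Crossover

Standard two-point crossover rarely chooses short arcs, which is why we used mutation for the short blocks. Harmonic crossover can work on all scales. The difficulty is that Lemma 4 is efficient for long blocks only if the immigrants have few short ones. We therefore remove the blocks in order of increasing length, over a constant number of epochs.

**Theorem 2.** *Let $\varepsilon>0$, and let $m$ be a sufficiently large constant depending on $\varepsilon$. Let $\mu\ge n^\varepsilon$, $\tau\ge n^{1+\varepsilon}$, and $p_c=1$. With probability $1-o(1)$, the island GA with harmonic crossover finds an optimum on the unweighted ring within $O(\log n)$ epochs.*

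*Proof.* Let $r:=\lceil2/\varepsilon\rceil$, $g:=\lceil n^{1/r}\rceil$, and $\gamma:=65m^2(12m)^r\delta$. By Lemma 1, it suffices to show that $\mathrm E\,b(X_j)\le h$ with $0<h\le n$ implies $\mathrm E\,b(X_{j+r})\le\gamma h$.

An emigrant is at least as good as every immigrant of its island. Hence $\mathrm E\,b(X_{j+i})\le h$ for all $i\ge0$. For $1\le i\le r$, define
$$D_i:=\min\{g^i,\lceil n/(\delta h)\rceil\},\qquad\alpha_i:=\mathrm E\,s_{D_i}(X_{j+i}).$$
Let $\alpha_0:=0$, $\ell_1:=0$, and $\ell_i:=\min\{g^{i-1},\lfloor\delta n/h\rfloor\}$ for $i\ge2$. Since $\ell_i\le D_{i-1}$ for $i\ge2$, these definitions imply
$$\mathrm E\,s_{\ell_i}(X_{j+i-1})\le\alpha_{i-1},\qquad\frac{\ell_ih}n\le\delta,\qquad\frac{D_i}{\ell_i+1}\le\max\{g,2/\delta^2\}.$$

Apply Lemma 4 to epoch $j+i$, with $\ell_i$, $D_i$, and $T=\tau$. Since $g=O(n^{\varepsilon/2})$, its error term is
$$O\big(Kng\log n\log(n\tau)/\tau\big)=o(K).$$
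By Lemmas 5 and 6,
$$\alpha_i\le6\,(8m^2\delta h+2m\alpha_{i-1}+2m^2\delta h)+2m\delta h+o(h)\le12m\,\alpha_{i-1}+64m^2\delta h .$$
Hence $\alpha_r\le64m^2(12m)^r\delta h$. Finally, $D_r\ge n$ or $n/D_r\le\delta h$. In both cases, (1) gives $\mathrm E\,b(X_{j+r})\le\alpha_r+\delta h\le\gamma h$. □

After rescaling $\varepsilon$, this is a bound of $O(n^{1+\varepsilon})$ evaluations.

The exponent 1 cannot be improved, by the standard counting argument of Droste, Jansen, and Wegener [5]. Like the algorithms of [6], the island GA has the same run time distribution on all functions $x\mapsto f(x\oplus z)$. A deterministic algorithm with $k$ evaluations can query at most $(n+1)^k$ different strings over all $z$. For uniform $z$, it succeeds with probability at most $2(n+1)^k/2^n$. By averaging, the same holds for randomized algorithms. Every algorithm with this invariance therefore needs $\Omega(n/\log n)$ evaluations for a constant success probability.

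## 8 Weighted Rings

On a weighted ring, moving a border of a best member may lower its fitness, so the routes of Lemma 4 are not available. Instead, the other members can assemble the required segment among themselves and pass it on in a single step.

**Theorem 3.** *Let $\varepsilon>0$, and let $m$ be a sufficiently large constant depending on $\varepsilon$. Let $\mu\ge n^\varepsilon$, $\tau\ge Wn^2\ln^2(nW)$, and $p_c=1$. On every ring with weights in $\{1,\dots,W\}$, the island GA with standard two-point crossover finds an optimum within $O(\log n)$ epochs with probability $1-o(1)$.*

*Proof.* We define a route for every population, every best member $x$, and every $0$-regular block $(p,q]$ of $x$, w.l.o.g. a block of ones. Fix a member $y$ with $y_{p+1}=0$.

As long as $y$ has a one in $(p,q]$, let $c+1$ be the first such position. Choose a member $z$ with $z_{c+1}=0$. It is different from $x$ and $y$. Let $e_d$ be the first edge after $e_c$ that is a border of $y$ or $z$. We have $d\ne c$, since $y$ has at least two borders. On $(c,d]$, the member $y$ consists of ones and $z$ consists of zeros. Exchange this arc between $y$ and $z$.

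By (F1), no edge gains borders. Since $x$ is unchanged, the step is accepted. If it is improving, the route ends. Otherwise, the number of borders on each edge is unchanged, and the initial run of zeros of $y$ in $(p,q]$ has become longer. Each such step uses a new edge $e_c$ that carries a border, so there are at most $2^m$ of them.

When $y$ has only zeros in $(p,q]$, exchange this arc between $x$ and $y$. No edge gains borders, and $x$ loses two. This step is improving.

All steps have probability $\Omega(n^{-2})$. To bound $\Gamma$, observe that the first position of the arc changed by a step lies in $(p,q]$. The step and the index of $x$ therefore determine the block. An earlier neutral step can be undone if $y$, $z$, and $c$ are known, since after that step $e_d$ is still the first edge after $e_c$ carrying a border of $y$ or $z$. There are at most $m^22^m$ such triples for each of the at most $2^m$ earlier steps. Hence $\Gamma=O(1)$.

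By Lemma 2, the emigrant has an expected number of $O(KWn^2\log(n\tau)/\tau)=o(K)$ blocks that are $0$-regular. If $\mathrm E\,b(X_j)\le h$, then (2) and Lemmas 5 and 6 give
$$\mathrm E\,b(X_{j+1})\le48m^2\delta h+2m\delta h+o(h)\le51m^2\delta h .$$
Lemma 1 with $r=1$ completes the proof. □

For polynomially bounded $W$, rescaling $\varepsilon$ gives $O(Wn^{2+\varepsilon})$ evaluations. In contrast, consider the (1+1) EA, which starts with a uniform string, applies standard bit mutation, and accepts every offspring that is not worse. It can fail on such rings even with polynomially many restarts.

**Theorem 4.** *Let $k:=\lfloor n^{1/10}\rfloor$. There is a ring with positive integer weights at most $n^{11/10}$ on which the (1+1) EA needs at least $2^k$ steps with probability $1-e^{-\Omega(k)}$.*

*Proof.* Choose $k$ disjoint arcs of $k$ positions each, called *cores*. The edges inside each core have the weights $n,2n,\dots,(k-1)n$ from left to right. All other edges have weight 1, so their total weight is less than $n$.

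Let $H\le nk^3$ be the total weight of the borders inside cores. It is a multiple of $n$ and therefore never increases. If $H>0$, flipping the left position of such a border decreases $H$. By Chernoff bounds, $H=0$ after $T:=\lceil n^{7/5}\rceil$ steps with probability $1-e^{-\Omega(k)}$.

Call a mutation *multiple* if it flips at least two core bits. Let $Z$ be the total number of core bits flipped by multiple mutations up to time $T$. Then
$$\mathrm E\,e^Z\le\Big(1+\sum_{i\ge2}(ek^2/n)^i\Big)^T=O(1),$$
so $Z<k/4$ with probability $1-e^{-\Omega(k)}$.

A mutation flipping exactly one core bit changes $H$, and it is accepted exactly if $H$ decreases. Consider the auxiliary process on the cores that follows this rule and ignores multiple mutations. It agrees with the (1+1) EA on all but at most $Z$ cores. Its distribution is invariant under complementing any single core. Hence the first bits of its cores at time $T$ are independent and uniform. With probability $1-e^{-\Omega(k)}$, each color occurs at least $k/3$ times among them.

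If all three events hold, the (1+1) EA has monochromatic cores of both colors at time $T$. From then on, a core can change only if all of its bits flip together. This has probability at most $kn^{-k}$ per step, and a union bound over $2^k$ steps proves the theorem. □

## Conclusions

A GA does not have to be tailored to spin-flip symmetry in order to beat the quadratic bounds for the Ising model on the ring. Independent islands supply both colors at most positions, and gene invariant replacement keeps them available. With standard operators and suitable parameters, $O(n^{3/2+\varepsilon})$ evaluations suffice. In the proof, mutation removes the blocks shorter than about $n^{1/4}$, and recombination removes the longer ones. With harmonic crossover, recombination alone comes arbitrarily close to the best possible exponent.

The results are asymptotic. Our constants contain factors of order $m^{2^m}$ and say nothing about practical problem sizes. The proofs depend on the reversibility of neutral steps, so they do not cover tournament selection. They also use the random time of emigration. It remains open whether the exponent $3/2$ is tight for the standard operators, and whether it can be reached by GAs that discard the worse child.
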